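# The Set of Proper Periods in Periodic Control of Functional Differential Systems

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the $\tau$-periodic solutions $(x,u)$ of a retarded control system

$$\dot x(t)=f(x_t,u(t)),\qquad x_t(s):=x(t+s),\quad s\in[-r,0],\tag{1.1}$$

together with their average cost

$$\frac1\tau\int_0^\tau g(x(t),u(t))\,dt.\tag{1.2}$$

Let the origin be a locally optimal steady state, of cost zero. We call $\tau$ a *proper period* if every uniform neighborhood of the origin contains a $\tau$-periodic solution of negative cost. We ask which sets occur as the set $\mathcal P$ of proper periods, and how hard it is to recognize a proper period.

The standard tool is the $\Pi$-Criterion of Bittanti, Fronza and Guardabassi [3]. Bernstein and Gilbert [2] put it on a rigorous basis for ordinary differential equations, and Colonius [4] did so for (1.1). High frequency versions for singular problems appear in [5, 18], and properness near a Hopf bifurcation is studied in [6]. Two facts about $\mathcal P$ can be read from [4].

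(a) In the absence of resonance, $\tau\in\mathcal P$ if the matrix $\Pi(2\pi/\tau)$ has a negative direction [4, Theorem 6.1].

(b) Integer multiples of proper periods are proper. This is the local form of [4, Proposition 3.2].

One might hope to complete (a) by conditions of higher order, and to sharpen (b) to a description of $\mathcal P$. We determine how far this is possible. Throughout, the control is unconstrained, the linearized equation has no imaginary characteristic root, and the period is held fixed while the neighborhood shrinks.

Sections 3 and 4 contain the main result: *the sets $\mathcal P$ are exactly the $G_\delta$ subsets of $(0,\infty)$ that are closed under integer multiples.* All of them occur for one stable controllable linear system with a one-parameter family of quartic costs, for which $\Pi$ is positive definite at every frequency. No delay is needed, so the result also applies to ordinary differential equations. For polynomial problems with rational data, the sets that occur are exactly the effective $G_\delta$ sets closed under multiples. One such problem is proper precisely for the transcendental periods. Properness of the period $2\pi$ is $\Pi^0_2$-complete, and the existence of a proper period is $\Sigma^1_1$-complete.

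Section 5 treats polynomial problems under the strengthened Legendre condition. The sets $\mathcal P$ are then exactly those generated, under integer multiples, by finitely many intervals and points bounded away from zero. Properness is always detected by a variation of finite order. Section 6 shows that this order has no computable bound, and that properness remains undecidable, even when $\Pi$ vanishes at only one positive frequency. That example uses bilinear memory terms of the kind admitted in [4, Remark 5.2].

In finite dimensions, local minimality for polynomial data is decidable [16], although it is hard already for quartics [13]. Undecidability of stability properties of polynomial vector fields was recently shown in [10, 15]. We know of no earlier characterization of $\mathcal P$, and of no earlier undecidability result for local properness. Several devices used below are borrowed. Forcing a parameter to be an integer by a differential equation goes back to Adler [1]; see also [9]. Our use of the divisibility of $y^k-1$ by $y-1$ is related to Denef's use of Pell equations [8]. Section 5 rests on the classical Lyapunov–Schmidt reduction, and Section 6 on Conway's programs of fractions [7].

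### Notation

We write $\mathbb N=\{1,2,\dots\}$, $\mathbb NT=\{kt:k\in\mathbb N,\ t\in T\}$ and $\omega=2\pi/\tau$. The spaces $L^2_\tau$, $L^\infty_\tau$ and $C_\tau$ consist of $\tau$-periodic functions. The norm $\|\cdot\|_2$ is taken with respect to $dt/\tau$, and $\hat x(k)$ is the coefficient of $e^{ik\omega t}$ in $x$. Fréchet derivatives are denoted by $\mathscr D$. A complex variable stands for a pair of real ones.

## 2. Preliminaries

A *problem* is a pair of maps $f:C(-r,0;\mathbb R^n)\times\mathbb R^m\to\mathbb R^n$ and $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ with the following properties.

(H1) The maps $f$ and $g$ are twice continuously differentiable and vanish at the origin. Moreover, $g\ge0$ at all sufficiently small steady states.

(H2) With $L=\mathscr D_1f(0,0)$, the matrix $\Delta(z)=zI-L(e^{z\cdot}I)$ is invertible for all imaginary $z$.

Hypothesis (H2) is the nonresonance condition (A6) of [4], imposed for every period.

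Fix $\tau$, and put $B=\mathscr D_2f(0,0)$ and

$$F(x,u)(t)=f(x_t,u(t))-Lx_t-Bu(t).$$

The Fourier multiplier $\Delta(ik\omega)^{-1}$ is square summable. It therefore defines an operator $\Gamma$ which, like its adjoint, maps $L^2_\tau$ compactly into $C_\tau$. For periodic functions, the equation $\dot x=f(x_t,u)+e$ is equivalent to

$$x=\Gamma\big(Bu+F(x,u)+e\big).\tag{2.1}$$

By the contraction principle, (2.1) has a unique small solution $x=S(u,e)$ for small $u,e\in L^\infty_\tau$, and

$$\|S(u,e)-S(u',e')\|_\infty\le C\big(\|u-u'\|_2+\|e-e'\|_2\big).\tag{2.2}$$

Write $S(u)=S(u,0)$, and let $J(u)$ be the cost of $(S(u),u)$. Then $\tau\in\mathcal P$ if and only if $0$ is not a local minimizer of $J$ in $L^\infty_\tau$.

Let $H(\phi,u)=g(\phi(0),u)+\lambda^{\mathrm T}f(\phi,u)$, where $\lambda$ is the unique vector for which $\mathscr D_1H(0,0)$ vanishes on constant functions. For real $\sigma$, define the Hermitian matrix $\Pi(\sigma)$ by

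$$\eta^*\Pi(\sigma)\eta=\mathscr D^2H(0,0)(\bar\psi,\psi),\qquad \psi=\big(e^{i\sigma\cdot}\Delta(i\sigma)^{-1}B\eta,\ \eta\big),\quad\eta\in\mathbb C^m.$$

Up to normalization, this is the matrix of [4, Section 6]. It is real analytic in $\sigma$, and

$$\Pi(\sigma)=R+O(1/|\sigma|),\qquad R:=\mathscr D_2\mathscr D_2H(0,0).\tag{2.3}$$

The *strengthened Legendre condition* is $R>0$. Translation invariance and (H1) give $\mathscr DJ(0)=0$, and Parseval's identity gives

$$\mathscr D^2J(0)(h,h)=\sum_{k\in\mathbb Z}\hat h(k)^*\,\Pi(k\omega)\,\hat h(k).\tag{2.4}$$

**DEFINITION 2.1.** A problem is *polynomial* if $g$ is a polynomial and each component of $f$ is a finite linear combination of terms

$$\mu(u)\int_0^1\prod_{l}\phi_{i_l}\big(-(1-s)r_l-sr_l'\big)\,ds.$$

Here $\mu$ is a monomial, the product is finite and possibly empty, and $r_l,r_l'\in[0,r]$. The problem is *rational* if, in addition, all coefficients are rational and all $r_l,r'_l$ lie in $\pi\mathbb Q$.

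Point delays correspond to $r_l=r'_l$. The factor $\pi$ adapts the lags to the period $2\pi$.

We also need some recursion theory; see [14]. A subset of $\mathbb R^d$ is *effectively open* if it is the union of a recursively enumerable family of rational open boxes. An *effective $G_\delta$ set* is the intersection of a sequence of such sets, all enumerated by one algorithm.

Predicates of type $\Sigma^0_1$ and $\Pi^0_2$ have the forms $\exists k\,Q$ and $\forall j\,\exists k\,Q$, with $Q$ decidable. A $\Sigma^1_1$ predicate is an arithmetic one preceded by an existential quantifier over sequences of integers. A property is *complete* for one of these types on a class of rational problems if two conditions hold. First, it agrees on the class with a predicate of that type. Second, every predicate of that type reduces to it by a computable map into the class.

The following known results will be used.

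(R1) (Davis, Putnam, Robinson, Matiyasevich; see [12].) From an algorithm enumerating $\mathcal S\subset\mathbb Z^4$ one can compute an integer polynomial $D(\nu_1,\dots,\nu_s)$ such that $\mathcal S$ is the projection of its integer zero set onto the first four coordinates.

(R2) (Kleene; see [14, Chapter 16].) There is a computable sequence of trees $T_e$ of finite words over $\mathbb N$ for which "$T_e$ has an infinite branch" is $\Sigma^1_1$-complete. There is also a computable tree which has infinite branches, none of them hyperarithmetic.

(R3) (Conway [7].) A *program* consists of an integer $k_0\ge2$ and a finite list of positive reduced fractions $p_l/q_l\ne1$. It passes from $k_j$ to $k_{j+1}=k_jp_l/q_l$, where $l$ is the first index with $q_l\mid k_j$. It halts if there is no such index. Halting is $\Sigma^0_1$-complete.

## 3. Necessary Properties of the Set of Proper Periods

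For $j\in\mathbb N$, let $O_j$ be the set of $\tau>0$ with the following property. There are trigonometric polynomials $X,U$ of period one, with rational coefficients, such that $x(t)=X(t/\tau)$ and $u(t)=U(t/\tau)$ satisfy

$$\|x\|_\infty+\|u\|_\infty<\frac1j,\qquad \frac1\tau\int_0^\tau g(x,u)\,dt+j\,\max_t|\dot x(t)-f(x_t,u(t))|<0.\tag{3.1}$$

**LEMMA 3.1.** *Under* (H1) *and* (H2), $\mathcal P=\bigcap_jO_j$.

*Proof.* Let $\tau\in\mathcal P$ and fix $j$. Choose $u$ with $J(u)<0$, so small that all controls of no larger norm, together with their trajectories, satisfy the first inequality in (3.1). The Fejér means of $u$ obey the same uniform bound and converge to $u$ in $L^2_\tau$. By (2.2), we may therefore assume that $u$ is a trigonometric polynomial. Then $x=S(u)$ is continuously differentiable. Approximating $u$ uniformly and $x$ in $C^1$ gives (3.1).

Conversely, suppose that $(x_j,u_j)$ satisfies (3.1) for each $j$, and let $e_j$ be its defect in (1.1). Then $x_j$, $u_j$ and $e_j$ tend to zero uniformly, so $x_j=S(u_j,e_j)$ for large $j$. By (2.2), $J(u_j)$ differs from the mean of $g(x_j,u_j)$ by at most $C'\|e_j\|_\infty$, with $C'$ independent of $j$. Hence $J(u_j)<0$ for large $j$. ∎

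**THEOREM 3.1.** *Under* (H1) *and* (H2), *$\mathcal P$ is a $G_\delta$ set and $\mathbb N\mathcal P=\mathcal P$. For rational problems, $\mathcal P$ is an effective $G_\delta$ set, uniformly in the problem.*

*Proof.* For fixed $X,U$, the left sides in (3.1) are continuous functions of $\tau$. For a rational problem they are computable functions of $\tau$ and the data. Hence $O_j$ is open, and effectively open in the rational case. Finally, regarding a $\tau$-periodic solution as $k\tau$-periodic changes neither its uniform norm nor its cost. ∎

## 4. Problems with a Prescribed Set of Proper Periods

In this section we prove the converse of Theorem 3.1. We first construct differential equations whose approximate periodic solutions certify information about their own period. Their residuals are then made into a cost.

Fix an effective $G_\delta$ set $\mathcal G=\bigcap_jG_j\subset\mathbb R^2$, where the $G_j$ are effectively open and decreasing. The first coordinate $\theta$ will be a parameter in the cost. Define

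$$V_j=\big\{(\theta,\alpha):\ \alpha>0,\ \text{and }(\theta,2\pi k/\alpha)\in G_j\text{ for all }k\in\mathbb N\text{ with }2\pi k/\alpha\le j\big\}.$$

For each $k$, the requirement is the open condition "$2\pi k/\alpha>j$ or $(\theta,2\pi k/\alpha)\in G_j$". For $\alpha<a$, only the integers $k\le ja$ matter. Thus the $V_j$ are effectively open, uniformly in $j$. They decrease with $j$, and

$$(\theta,k\omega)\in V_j,\ k\in\mathbb N\quad\Longrightarrow\quad(\theta,\omega)\in V_j,\tag{4.1}$$

$$(\theta,\omega)\in\bigcap_jV_j\quad\Longleftrightarrow\quad(\theta,k\tau)\in\mathcal G\ \text{ for all }k\in\mathbb N.\tag{4.2}$$

Let $\mathcal S$ consist of the $(j,c,a,a')\in\mathbb Z^4$ such that $j,c\ge1$ and

$$\{(\theta,\alpha):|c\alpha-a|\le2,\ |c\theta-a'|\le2\}\subset V_j.\tag{4.3}$$

These squares are compact, so $\mathcal S$ is recursively enumerable. Choose $D(\nu_1,\dots,\nu_s)$ by (R1), and let $d\ge1$ bound its degree.

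Introduce real functions $\alpha,\beta,\gamma,\nu_l$ and complex functions $y,y_l,w_l$, for $1\le l\le s$. Collect them in one real vector $\xi\in\mathbb R^q$, and let $b$ be a further complex function. Consider the equations

$$\dot\alpha=0,\qquad\dot\nu_l=0,\qquad\dot y=i\alpha y,\qquad\dot y_l=i\nu_l\alpha y_l,\tag{4.4}$$

$$\begin{gathered}|y|^2=1,\qquad\alpha\gamma=1,\qquad y_l-1=(y-1)w_l,\qquad D(\nu)=0,\\(\nu_2\alpha-\nu_3)^2+(\nu_2\theta-\nu_4)^2+\beta^2=1,\end{gathered}\tag{4.5}$$

$$\nu_1^2|b|^2=1.\tag{4.6}$$

Let $E(\xi,\dot\xi,b;\theta)$ be the real vector formed by the residuals of (4.4)–(4.6) and the time derivatives of the residuals of (4.5). Its entries are integer polynomials.

**LEMMA 4.1.** *Let $(\theta,\omega)\in V_j$. Then there is a $\tau$-periodic trigonometric polynomial $\xi$ such that $E=0$ for every function $b$ of modulus $1/j$.*

*Proof.* Take a large integer $c$, and let $a,a'$ be integers nearest to $c\omega,c\theta$. Since $V_j$ is open, (4.3) holds. Extend $(j,c,a,a')$ to an integer zero $\nu$ of $D$. Put

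$$\alpha=\omega,\qquad\gamma=1/\omega,\qquad y=e^{i\omega t},\qquad y_l=y^{\nu_l},\qquad w_l=\frac{y^{\nu_l}-1}{y-1}.$$

Each $w_l$ is a Laurent polynomial in $y$. The first two squares in the last equation of (4.5) sum to at most $1/2$, so a constant $\beta$ solves that equation. ∎

The next lemma is a quantitative converse. It is essential that its exponent does not depend on $\tau$.

**LEMMA 4.2.** *Fix $\tau>0$ and $\theta\in[0,1]$. The following holds for all sufficiently large $\Lambda$. If $\xi$ is Lipschitz and $\tau$-periodic, $b\in L^\infty_\tau$, and*

$$\|\xi\|_\infty\le\Lambda,\qquad\|E\|_2\le\eta:=\Lambda^{-d-4},$$

*then there is $j\in\mathbb N$ with $(\theta,\omega)\in V_j$ and $j\|b\|_\infty\ge1/2$.*

*Proof.* Implied constants depend only on $\tau$ and $D$. The residuals of (4.5) are uniformly $O(\eta)$, because $E$ contains them and their derivatives. By (4.4), the functions $\alpha$ and $\nu_l$ stay within $O(\eta)$ of their initial values $\alpha^0$ and $\nu^0_l$. Variation of constants then gives, for $t,t'\in[0,4\tau]$,

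$$y(t)=y(0)e^{i\alpha^0t}+O(\Lambda\eta),\qquad y_l(t')=y_l(t)e^{i\nu_l^0\alpha^0(t'-t)}+O(\Lambda^2\eta).\tag{4.7}$$

We have $|y(0)|=1+O(\eta)$ and $y(\tau)=y(0)$. Hence

$$\alpha^0=k\omega+O(\Lambda\eta)$$

for some $k\in\mathbb Z$. The equation $\alpha\gamma=1$ gives $|\alpha^0|\ge1/(2\Lambda)$. Therefore $k\ne0$, and $T:=2\pi/|\alpha^0|\le2\tau$.

Choose $t_1\in[0,T]$ such that $y(0)e^{i\alpha^0t_1}>0$, and put $t_2=t_1+T$. At both times $y=1+O(\Lambda\eta)$. Since $|w_l|\le\Lambda$, the third equation of (4.5) gives $y_l=1+O(\Lambda^2\eta)$ at both times. Now (4.7) yields $e^{2\pi i\nu_l^0}=1+O(\Lambda^2\eta)$. Thus

$$\nu_l^0=a_l+O(\Lambda^2\eta)\qquad\text{with }a_l\in\mathbb Z.$$

It follows that $D(a_1,\dots,a_s)=O(\Lambda^{d+1}\eta)=O(\Lambda^{-3})$. This number is an integer, so it is zero. Hence $(a_1,a_2,a_3,a_4)\in\mathcal S$.

The last equation of (4.5) shows that $|a_2k\omega-a_3|$ and $|a_2\theta-a_4|$ are at most $1+O(\Lambda^3\eta)<2$. Put $j=a_1$. By (4.3), $(\theta,k\omega)\in V_j$. In particular $k>0$, and (4.1) gives $(\theta,\omega)\in V_j$.

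Finally, $|\nu_1(t)|\le3j/2$ for all $t$, while the mean of $\nu_1^2|b|^2$ is at least $1-\eta$. This gives $j\|b\|_\infty\ge1/2$. ∎

The solutions in Lemma 4.1 are large. We represent them as ratios of small functions.

**LEMMA 4.3.** *One can compute $M\in\mathbb N$ and a rational polynomial $g_0(X,U,b,v;\theta)$, where $X,U\in\mathbb C^{q+1}$, $b\in\mathbb C$ and $v$ is a real vector, with the following properties for all $\theta\in[0,1]$ and $\tau>0$.*

(i) *As a polynomial in $(X,U,b,v)$, $g_0$ has only terms of degrees two, three and four. Its quadratic part is a positive definite form in $v$ alone.*

(ii) *Let $(\theta,\omega)\in V_j$, and take $\xi$ from Lemma 4.1. For $\varepsilon>0$ and an integer $K\ge0$, put*

$$X_0=\varepsilon e^{iK\omega t},\qquad X_l=\xi_lX_0\ \ (1\le l\le q),\qquad U=\dot X+X,\qquad b=e^{iK\omega t}/j.\tag{4.8}$$

*If the components of $v$ are set equal to certain fixed monomials of degree at least two in $(X,U,b)$, then $g_0\equiv-\varepsilon^{4M}/2$.*

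(iii) *Suppose that there are arbitrarily small $(X,U,b,v)\in L^\infty_\tau$ with $\dot X=-X+U$ for which $g_0$ has negative mean. Then $(\theta,\omega)\in\bigcap_jV_j$.*

*Proof.* Put $\rho=|X_0|^2$ and, where $\rho>0$,

$$\xi_l=\operatorname{Re}(X_l\bar X_0)/\rho.$$

Compute time derivatives by the rule $\dot X=-X+U$. Then $\dot\rho$ is a quadratic form in $(X,U)$, and $\rho^2$, $\rho^2\xi_l$ and $\rho^2\dot\xi_l$ are quartic forms. Let $d_0$ be the degree of $E$ in $(\xi,\dot\xi)$. Set $M=2d_0+d+5$ and

$$p_0=\rho^M,\qquad(p_1,\dots,p_{l_0})=\big(\dot\rho,\ \rho^{2d_0}E\big).$$

These are polynomials in $\theta$ and the real vector $\zeta=(X,U,b)$. They have no terms of degree less than two in $\zeta$.

We next reduce the degree. For each monomial $\mu(\zeta)$ of degree between two and the largest degree that occurs, introduce a variable $v_\mu$. Fix a factorization $\mu=\mu'\zeta_k$, and put

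$$e_\mu=v_\mu-v_{\mu'}\zeta_k,$$

where $v_{\mu'}$ means $\mu'$ if $\deg\mu'=1$. Let $\ell_l(v)$ be the linear form obtained from $p_l$ by replacing each $\mu$ with $v_\mu$.

Suppose that $|\zeta|\le1$. The identity $v_\mu-\mu=e_\mu+\zeta_k(v_{\mu'}-\mu')$ and induction give $|\ell_l(v)-p_l(\zeta)|\le C_0|e|$, with a computable integer $C_0$ independent of $\theta\in[0,1]$. Define

$$g_0=\big((2l_0+1)C_0^2+1\big)|e|^2+2\sum_{l\ge1}\ell_l^2-\tfrac12\ell_0^2.$$

We have $2\ell_l^2\ge p_l^2-2C_0^2|e|^2$ and $\frac12\ell_0^2\le p_0^2+C_0^2|e|^2$. Therefore

$$g_0\ge|e|^2+\sum_{l\ge1}p_l^2-\rho^{2M}\qquad\text{for }|\zeta|\le1.\tag{4.9}$$

The quadratic part of $g_0$ equals its restriction to $\zeta=0$. There $e=v$, so (4.9) proves (i).

For (ii), take $v_\mu=\mu(\zeta)$. Then $e=0$, $\rho=\varepsilon^2$ and $E=0$, which gives the stated value.

For (iii), consider a sequence of such functions tending to zero. By (4.9), $\rho_*:=\max\rho$ is positive and

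$$\sum_{l\ge1}\|p_l\|_2^2<\rho_*^{2M}.$$

In particular $\|\dot\rho\|_2<\rho_*^M$. Hence $\rho\ge\rho_*-\tau\rho_*^M\ge\rho_*/2$ far enough along the sequence, and $\xi$ is a Lipschitz periodic function. Put $\Lambda=2/\rho_*$, which tends to infinity. Eventually $\|\xi\|_\infty\le\Lambda$ and

$$\|E\|_2\le\Lambda^{2d_0}(2/\Lambda)^M\le\Lambda^{-d-4}.$$

Lemma 4.2 gives $(\theta,\omega)\in V_j$ with $j\ge1/(2\|b\|_\infty)\to\infty$. Since the $V_j$ decrease, (iii) follows. ∎

We can now prove the realization theorem.

**THEOREM 4.1.** *From a description of an effective $G_\delta$ set $\mathcal G\subset\mathbb R^2$ one can compute an ordinary differential control system with rational coefficients and a rational polynomial $g(x,u;\theta)$ of degree at most four in $(x,u)$, with the following properties. For every $\theta\in[0,1]$, hypotheses* (H1) *and* (H2) *hold, $\Pi(\sigma)>0$ for all real $\sigma$, and*

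$$\mathcal P=\{\tau>0:(\theta,k\tau)\in\mathcal G\ \text{ for all }k\in\mathbb N\}.\tag{4.10}$$

*The system can be taken in either of the following forms, with a Hurwitz matrix $A$:*

(i) *$\dot x=Ax+Bu$, with $(A,B)$ controllable;*

(ii) *$\dot x=Ax+P(u)$, with scalar $u$, polynomial $P$, and $\Pi(\sigma)=2/(1+\sigma^2)$.*

*Proof.* (i) The controls are $(U,b,v)$. Put $N=4M+1$. Each real component $c$ of $(U,b)$ drives its own chain

$$\dot x_1=-x_1+c,\qquad\dot x_l=-x_l+x_{l-1}\quad(2\le l\le N).$$

This system is stable and controllable. Let $X$ consist of the first states of the chains driven by $U$, and let $h$ consist of the last states of all chains. Take

$$g=g_0+|h|^2.$$

The cost has no linear terms, so $\lambda=0$. By Lemma 4.3(i), $\Pi(\sigma)$ is block diagonal. One block is $2(1+\sigma^2)^{-N}I$, and the other is constant and positive definite. In particular $\Pi(0)>0$, which gives (H1).

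If $\tau\in\mathcal P$, then $\tau$ belongs to the right side of (4.10), by Lemma 4.3(iii) and (4.2).

Conversely, let $\tau$ belong to that set. Fix $j$, and use (4.8) with $\varepsilon=K^{-2}$. As $K\to\infty$, we have $U=O(1/K)$. The real components of $U$ and $b$ are sums of a bounded number of harmonics with bounded coefficients. Their frequencies are $\pm K\omega+O(1)$. Hence all states tend to zero, and $h=O(K^{-N})$. The cost is

$$-\tfrac12K^{-8M}+O(K^{-2N}),$$

which is negative for large $K$. Every control component is bounded by $1/j+o(1)$. Since $j$ is arbitrary, $\tau\in\mathcal P$.

(ii) Now treat $W=(U,b,v)\in\mathbb R^{\kappa}$ as part of the state, and take

$$\dot x_0=-x_0+u,\qquad\dot W=-W+(u^3,u^5,\dots,u^{2\kappa+1}),\qquad\dot X=-X+U,$$

with cost $g=g_0+x_0^2$. In the linearized system the control excites only $x_0$. Thus $\Pi(\sigma)=2/(1+\sigma^2)$, and (H1) and (H2) hold. The inclusion "$\subset$" in (4.10) follows as before.

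For the converse, let $\delta>0$. The curve

$$\mathcal C_\delta=\{(u,u^3,\dots,u^{2\kappa+1}):|u|\le\delta\}$$

is symmetric and spans $\mathbb R^{\kappa+1}$. Its convex hull is therefore a neighborhood of zero. Use (4.8) with $K=0$, choosing first $j$ large and then $\varepsilon$ small. Then $|(X,W)|<\delta$, and the continuous function $(0,\dot W+W)$ takes its values in that convex hull.

Such a function is a weak limit in $L^2_\tau$ of step functions with values in $\mathcal C_\delta$. Indeed, one divides the period into short intervals and matches the mean on each; this is the usual chattering argument [17]. Since $\Gamma$ is compact, the corresponding periodic states converge uniformly to $(0,W,X)$. The cost depends only on the state, so it converges to $-\varepsilon^{4M}/2<0$. Since $\delta$ is arbitrary, $\tau\in\mathcal P$. ∎

**THEOREM 4.2.** *For $P\subset(0,\infty)$, the following are equivalent.*

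(i) *$P$ is the set of proper periods of a problem satisfying* (H1) *and* (H2).

(ii) *$P$ is a $G_\delta$ set and $\mathbb NP=P$.*

*All these sets occur in a single family of either form in Theorem 4.1, as $\theta$ ranges over $[0,1]$. The sets that occur for rational problems are exactly the effective $G_\delta$ sets with $\mathbb NP=P$.*

*Proof.* Necessity is Theorem 3.1. For an effective $P$, apply Theorem 4.1 with $\mathcal G=\mathbb R\times P$ and $\theta=0$.

For the general case we use the standard universal $G_\delta$ set. Enumerate the rational open intervals as $I_1,I_2,\dots$, and let $\langle j,l\rangle$ be a computable bijection $\mathbb N^2\to\mathbb N$. For each $k$, compute a finite union $C_k$ of rational open intervals that meets the Cantor set exactly in the points whose $k$th ternary digit is $2$. Apply Theorem 4.1 to

$$\mathcal G=\bigcap_j\bigcup_l\ C_{\langle j,l\rangle}\times I_l.$$

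Suppose that $P=\bigcap_jP_j$ with $P_j$ open. Choose $\theta$ in the Cantor set so that its digit number $\langle j,l\rangle$ is $2$ exactly when $I_l\subset P_j$. The section of $\mathcal G$ at $\theta$ is then $P$. If $\mathbb NP=P$, formula (4.10) gives $\mathcal P=P$. ∎

*Remark 4.1.* The positive irrational numbers, the positive transcendental numbers and the positive Liouville numbers each form the set $\mathcal P$ of a rational problem. By Baire's theorem, the positive rationals do not occur for any problem satisfying (H1) and (H2).

**COROLLARY 4.1.** *On the class of rational problems, and on each of the two subclasses described in Theorem 4.1:*

(i) *the property $2\pi\in\mathcal P$ is $\Pi^0_2$-complete;*

(ii) *the property $\mathcal P\ne\emptyset$ is $\Sigma^1_1$-complete.*

*Moreover, each subclass contains a problem that has proper periods, none of which is hyperarithmetic. In particular, none is computable.*

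*Proof.* The upper bounds follow from Theorem 3.1. For hardness in (i), consider a predicate $\forall j\,\exists k\,Q(e,j,k)$. Let $G_j$ be $\mathbb R^2$ if $\exists k\,Q(e,j,k)$, and empty otherwise. Apply Theorem 4.1 to $\bigcap_jG_j$.

For (ii), let $T$ be a computable tree. To a word $(a_1,\dots,a_j)$ associate the open interval of continued fractions beginning with $[1;a_1,\dots,a_j]$. Let $A_j\subset(1,2)$ be the union of these intervals over the words of length $j$ in $T$. The $A_j$ decrease. Their intersection $A_\infty$ consists of the irrationals in $(1,2)$ whose partial quotients form an infinite branch of $T$.

For each $\tau$, only finitely many $k$ satisfy $\tau/k\in(1,2)$. Hence $\mathbb NA_\infty=\bigcap_j\mathbb NA_j$. This is an effective $G_\delta$ set, uniformly in $T$, and Theorem 4.1 realizes it. It is nonempty exactly when $T$ has an infinite branch, and each of its elements computes such a branch. Now (R2) gives (ii) and the last assertion. ∎

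*Remark 4.2.* By (i), no effectively enumerable family of valid finite certificates can cover all proper cases, and none can cover all locally optimal cases. Also, in Theorem 4.1 the second variation (2.4) is positive on every nonzero control. The cost therefore initially increases along every nonconstant analytic arc of controls leaving the origin. The improvement cannot be seen in any Taylor expansion along such an arc.

## 5. The Strengthened Legendre Condition

In Section 4 the matrix $R$ is singular. We now consider polynomial problems with $R>0$.

**LEMMA 5.1.** *For a polynomial problem and fixed $\tau$, the following hold near $0\in L^\infty_\tau$.*

(i) *$S$ is analytic. The operator $\mathscr DS(u)$ and its adjoint are bounded on $L^2_\tau$ and on $L^\infty_\tau$, and depend analytically on $u$ in both operator norms.*

(ii) *The $L^2$ gradient of $J$ is an analytic map into $L^\infty_\tau$.*

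(iii) *$\mathscr D^2J(u)$ is a bounded quadratic form on $L^2_\tau$ that depends continuously on $u$ in norm.*

*Proof.* The map $F$ is a finite sum of integrals of products of translates. Its derivatives $F_x$ and $F_u$ are sums of integrals of operators that translate and then multiply by a bounded function. Hence they and their adjoints are bounded on both spaces. They depend polynomially on $(x,u)$ and vanish at the origin. The implicit function theorem and the Neumann series in

$$\mathscr DS(u)=(I-\Gamma F_x)^{-1}\Gamma(B+F_u)$$

give (i). The formula $\nabla J=g_u+\mathscr DS(u)^*g_x$ gives (ii).

Put $p=\Gamma^*(I-F_x^*\Gamma^*)^{-1}g_x$, which depends continuously on $u$ in $L^\infty_\tau$. With $\psi=(\mathscr DS(u)h,h)$,

$$\mathscr D^2J(u)(h,h)=\frac1\tau\int_0^\tau\big[\mathscr D^2g(\psi,\psi)+p^{\mathrm T}\mathscr D^2F(\psi,\psi)\big]dt.$$

Every term is a product of two translates of components of $\psi$ and a bounded coefficient. The Cauchy–Schwarz inequality and (i) give (iii). ∎

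**LEMMA 5.2.** *Consider a polynomial problem with $R>0$, and suppose that $\Pi(k\omega)\ge0$ for all $k\in\mathbb Z$. Let $Z$ be the kernel of* (2.4), *and let $Y$ be its orthogonal complement in $L^\infty_\tau$. Then $Z$ is a finite dimensional space of trigonometric polynomials. There is an analytic germ $w:Z\to Y$, with $w(0)=0$ and commuting with translations, such that*

$$J(z+y)\ge J(z+w(z))\qquad\text{for all small }z\in Z,\ y\in Y.$$

*Proof.* By (2.3), only finitely many of the matrices $\Pi(k\omega)$ are singular, and (2.4) is $L^2$-coercive on $Y$. The inverse multiplier on $Y$ differs from $R^{-1}$ by a square summable sequence, so it is bounded on $L^\infty_\tau$.

The implicit function theorem now gives a unique small $w(z)\in Y$ with $\nabla J(z+w(z))\in Z$. By uniqueness, $w$ commutes with translations. By Lemma 5.1(iii), the map $y\mapsto J(z+y)$ is convex on a small ball of $Y$. Its critical point $w(z)$ is therefore a minimizer on that ball. ∎

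**THEOREM 5.1.** *The sets of proper periods of polynomial problems satisfying* (H1), (H2) *and $R>0$ are exactly the sets $\mathbb NT$, where $T\subset(0,\infty)$ is bounded away from zero and is a finite, possibly empty, union of open intervals and points.*

*Proof.* By analyticity and (2.3), $\det\Pi$ has a finite set $\Sigma$ of positive zeros. The $\sigma>0$ for which $\Pi(\sigma)$ has a negative eigenvalue therefore form a finite union $\Omega$ of bounded open intervals. By (2.4), all multiples of $2\pi/\sigma$ with $\sigma\in\Omega$ are proper.

Let $\tau$ be any other proper period. Since (H1) gives $\Pi(0)\ge0$, Lemma 5.2 applies. Thus $J(z+w(z))<0$ for arbitrarily small $z\in Z$. If $\Sigma\cap\omega\mathbb N$ were empty, these controls would be constant, contrary to (H1).

Let $\tau_0$ be the least common period of the frequencies in $\Sigma\cap\omega\mathbb N$. Translation by $\tau_0$ fixes $z$, and hence also $w(z)$ and the trajectory. So $\tau_0\in\mathcal P$ and $\tau\in\mathbb N\tau_0$. Since $\Sigma$ is finite, there are only finitely many possible $\tau_0$. This proves that $\mathcal P$ has the stated form.

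Conversely, write $\{2\pi/t:t\in T\}$ as a disjoint union of finitely many bounded intervals $(a_l,b_l)$ and a finite set $\Sigma_0$. Put

$$p(s)=(1+s)\prod_l(s-a_l^2)(s-b_l^2)\prod_{\sigma\in\Sigma_0}(s-\sigma^2)^2=\sum_{k=0}^Nc_ks^k,\qquad Q=\prod_{\sigma\in\Sigma_0}\Big(\frac{d^2}{dt^2}+\sigma^2\Big).$$

Take the scalar equation $(1+d/dt)^Nx=u$, written as a first order system, with

$$g=\sum_kc_k(x^{(k)})^2+(Qx)^4-x^6.$$

Then (H1) and (H2) hold, $R=2$, and $\Pi(\sigma)=2p(\sigma^2)/(1+\sigma^2)^N$. Small sinusoids show that $\mathbb NT\subset\mathcal P$.

Let $\tau\notin\mathbb NT$. Then (2.4) is nonnegative, and $Q$ annihilates none of the frequencies in $Z$. For $u=z+y$, Parseval's identity and Jensen's inequality give

$$J(u)\ge c\|y\|_2^2+c\|z\|_2^4-C\|u\|_2^6$$

with $c>0$. This is nonnegative for small $u$, so $\tau\notin\mathcal P$. ∎

In contrast to Remark 4.2, conditions of higher order now detect every proper period.

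**THEOREM 5.2.** *Consider a polynomial problem satisfying* (H1), (H2) *and $R>0$. Then $\tau\in\mathcal P$ if and only if there are $\ell\in\mathbb N$, $c>0$ and $\tau$-periodic trigonometric polynomials $u_1,\dots,u_\ell$ such that*

$$J(\varepsilon u_1+\dots+\varepsilon^\ell u_\ell)=-c\varepsilon^\ell+O(\varepsilon^{\ell+1}).\tag{5.1}$$

*On rational problems with $R>0$, the property $2\pi\in\mathcal P$ is of type $\Sigma^0_1$.*

*Proof.* Clearly (5.1) implies properness. Conversely, let $\tau\in\mathcal P$. If (2.4) takes a negative value, then (5.1) holds with $\ell=2$.

Otherwise Lemma 5.2 applies, and zero lies in the closure of the semianalytic set $\{z\in Z:J(z+w(z))<0\}$. By the curve selection lemma [11], there is an analytic arc $z(\varepsilon)$ with $z(0)=0$ that lies in this set for small $\varepsilon>0$. Along $u(\varepsilon)=z(\varepsilon)+w(z(\varepsilon))$, the cost has a negative leading term $-c\varepsilon^\ell$.

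The values of each multilinear map $\mathscr D^kw(0)$ span a finite dimensional translation invariant space. They are therefore trigonometric polynomials, and so are the Taylor coefficients of $u(\varepsilon)$. Truncation at order $\ell$ gives (5.1).

Now let the problem be rational and $\tau=2\pi$. Fix $\ell$ and a bound on the degrees of the $u_k$. By recursion in (2.1), the first $\ell$ Taylor coefficients of the cost are computable polynomials in the Fourier coefficients of the $u_k$. Their coefficients lie in $\overline{\mathbb Q}(\pi)$.

Quantifier elimination [16] reduces the solvability of (5.1) to the signs of finitely many rational polynomials at $\pi$. These signs can be computed, because $\pi$ is computable and transcendental. It remains to search through all $\ell$ and all degree bounds. ∎

## 6. The $\Pi$-Criterion with One Critical Frequency

We finally show that the search in Theorem 5.2 cannot be replaced by a decision procedure. The idea is to let memory terms run a program on the frequencies of a periodic solution.

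Fix a program as in (R3), and let $\tau=2\pi$. For $q\in\mathbb N$, the operator

$$(E_qy)(t)=\frac1q\sum_{j=0}^{q-1}y(t-2\pi j/q)$$

retains exactly the frequencies divisible by $q$. Put

$$P_l=E_{q_l}\prod_{j<l}(I-E_{q_j}),\qquad P_\infty=\prod_j(I-E_{q_j}).$$

Thus $P_l$ retains the frequencies $\pm k$ for which the program applies its $l$th fraction to $k$, and $P_\infty$ retains those at which it halts.

For $p,q\in\mathbb N$, define

$$M_{p,q}(y,w)(t)=\int_0^1y\big(t-2\pi[(1-s)p+sq]\big)\,w(t-2\pi qs)\,ds.$$

For $y=e^{ikt}$ and $w=e^{ik't}$, this integral vanishes unless $(q-p)k+qk'=0$. Hence

$$M_{p,q}(e^{ik\cdot},w)(t)=\hat w(kp/q-k)\,e^{i(kp/q)t}\qquad\text{if }q\mid k.\tag{6.1}$$

Consider the rational problem

$$\begin{aligned}\dot x_1&=-x_1+u,\\ \dot x_2&=-x_2+x_1,\\ \dot w&=-w+x_2+x_2w,\\ \dot y&=-y+M_{k_0,1}(x_2,w)+\sum_lM_{p_l,q_l}(P_ly,w),\\ \dot z&=-z+P_\infty y,\end{aligned}\tag{6.2}$$

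$$g=(u-2x_1+2x_2)^2-z^2.\tag{6.3}$$

It has five states and one control, and both the dynamics and the cost are quadratic. The linearization is triangular, and its only characteristic root is $-1$. It leaves $y$ and $z$ unexcited. Therefore

$$\Pi(\sigma)=2\Big(\frac{1-\sigma^2}{1+\sigma^2}\Big)^2,\qquad R=2,\tag{6.4}$$

whatever the program. In particular, (H1) and (H2) hold.

**THEOREM 6.1.** *For* (6.2), (6.3), *one has $\mathcal P=2\pi\mathbb N$ if the program halts, and $\mathcal P=\emptyset$ otherwise. If it halts after $h$ steps, then every expansion* (5.1) *with $\tau=2\pi$ has $\ell\ge2h+4$.*

*Proof.* By (6.4) and the proof of Theorem 5.1, $\mathcal P$ is either empty or equal to $2\pi\mathbb N$. It suffices to consider $\tau=2\pi$. Then $Z$ is spanned by $\cos t$ and $\sin t$.

First let $u\in Z$ be small. The first term of (6.3) vanishes. After a translation, $x_2=2\varepsilon\cos t$. The equation for $w$ becomes

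$$(1+ik)\hat w(k)=\varepsilon\big(\delta_{|k|,1}+\hat w(k-1)+\hat w(k+1)\big).$$

In the power series of $w$, the coefficient of $\varepsilon^j$ has frequencies of modulus at most $j$. Comparing highest frequencies gives

$$\hat w(k)=\frac{\varepsilon^k}{(1+i)(1+2i)\cdots(1+ki)}+O(\varepsilon^{k+1}),\qquad k\ge1,\tag{6.5}$$

and $\hat w(-k)$ is the complex conjugate of $\hat w(k)$.

The equation for $y$ is linear in $y$ and is solved by a convergent Neumann series. By (6.1), the only frequencies in this series are $\pm k_0,\pm k_1,\dots$, where $k_j$ is the run of the program. If the program does not halt, then $P_\infty y=0$, and so $z=0$.

Suppose that it halts at $k_h$. Then $k_0,\dots,k_h$ are distinct, and

$$\begin{gathered}(1+ik_0)\hat y(k_0)=\varepsilon\,\hat w(k_0-1),\\(1+ik_{j+1})\hat y(k_{j+1})=\hat y(k_j)\,\hat w(k_{j+1}-k_j)\qquad(0\le j<h),\\(1+ik_h)\hat z(k_h)=\hat y(k_h).\end{gathered}$$

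The function $z$ has only the frequencies $\pm k_h$. By (6.5), it is nonzero for small $\varepsilon>0$, and $z=O(\varepsilon^{h+2})$. Thus $J(u)<0$, and $2\pi\in\mathcal P$.

Now let $u$ be any small control, and let $u_0$ be its orthogonal projection onto $Z$. Then $\|u_0\|_\infty\le2\|u\|_\infty$. The $z$-component of $\mathscr DS(0)$ vanishes, so Lemma 5.1(i) gives

$$\|z(u)-z(u_0)\|_2\le C\|u\|_\infty\|u-u_0\|_2.$$

Moreover, $|1-k^2|/(1+k^2)\ge3/5$ for all integers $k\ne\pm1$. Hence, for small $u$,

$$J(u)\ge\Big(\frac9{25}-2C^2\|u\|_\infty^2\Big)\|u-u_0\|_2^2-2\|z(u_0)\|_2^2\ge-2\|z(u_0)\|_2^2.$$

If the program does not halt, this gives $J(u)\ge0$. If it halts after $h$ steps, it gives $J(u)\ge-C'\|u\|_\infty^{2h+4}$, which proves the bound on $\ell$. ∎

**COROLLARY 6.1.** *On rational problems with $R>0$, the property $2\pi\in\mathcal P$ is $\Sigma^0_1$-complete. This holds already for quadratic problems with five states, one control and the function $\Pi$ in* (6.4). *For the proper problems of this class, the least order $\ell$ in* (5.1) *is not bounded by any computable function of the data.*

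*Proof.* The completeness assertions follow from (R3) and Theorems 5.2 and 6.1. A computable bound on $\ell$ would bound the running time of every halting program, and would thus decide halting. ∎

*Remark 6.1.* The distributed terms $M_{p,q}$ are essential to this proof. We leave open whether properness is decidable for rational problems with $R>0$ that have only point delays, or no delays.
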